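# Unavoidable loss of conditioning in Lipschitz and analytic linearizations of eigenvalue problems with eigenvector nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a symmetric eigenvalue problem with $m$ Rayleigh quotient nonlinearities can be converted into a linear or eigenvalue-nonlinear problem without worsening its conditioning. If the new matrices are Lipschitz functions of the data, the answer is no, whatever their size. Already for real $3\times3$ problems with one nonlinearity, the condition number is raised at least to the power $4/3$ in the worst case. For analytic dependence on the data we prove a dichotomy near every isolated eigenpair: the new condition number is either comparable to the reciprocal of the Jacobian determinant, or exceeds it by an unbounded factor. In dimension $n\ge 2m+1$, the best worst-case exponent is exactly $2m$ among analytic linearizations with no extraneous eigenvalues near the cluster considered. If such eigenvalues are allowed, it is at least $\max(2,m-1)$ over complex data. The results are local, and they also apply to polynomial systems.

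## 1. Introduction

Nonlinear eigenvalue problems are often solved by passing to a larger problem of a simpler type, for which a backward stable solver is available. The attainable accuracy is then governed by the condition number of the larger problem. For reasonably scaled matrix polynomials, a suitable linearization loses little [10]. The purpose of this work is to show that this fails when the nonlinearity is in the eigenvector, and to determine how much is lost.

We consider the *eigenvalue problem with eigenvector nonlinearities* (NEPv)

$$
A(v)v=\lambda v,\qquad A(v)=A_0+\sum_{i=1}^m f_i(v)A_i,\qquad f_i(v)=\frac{v^TB_iv}{v^Tv},
\tag{1.1}
$$

with symmetric $n\times n$ matrices $A_i$ and $B_i$. Discretized Gross–Pitaevskii equations are of this form [9]. Several methods convert structured NEPvs into linear eigenvalue problems [1, 11] or into eigenvalue-nonlinear ones [12]. Lithell, Janssens, Jarlebring, Meerbergen and Michiels [13] recently derived the condition numbers of the NEPv itself. They also showed that its eigenvalues can coalesce in branch points despite the symmetry. Their formulas make it possible to ask whether any such conversion can preserve conditioning.

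The closest earlier work concerns polynomial systems. Noferini and Townsend [14] showed that the Cayley and Sylvester resultant matrices have eigenvalue condition numbers governed by the reciprocal of the Jacobian determinant. Graf and Townsend [5] found the same factor for operator determinants, normal forms and Macaulay matrices; see also their analysis of a contour method [6]. These papers treat one construction at a time, using its explicit eigenvectors, and they leave open whether a better construction exists. Here we assume nothing about the construction except the regularity of its dependence on the data.

Let $\mu$ be the condition number of an eigenpair of (1.1), and $\kappa_T$ that of the same eigenvalue in a linearization $T$. The *loss exponent* is the infimum of the $\tau$ for which $\kappa_T=O(\mu^\tau)$ near a given eigenpair. Conditioning is preserved only if this exponent is at most one. Table 1 summarizes our bounds on it.

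**Table 1.** Best possible loss exponent at the worst isolated eigenpair of (1.1), for $m\geq1$ and $n\ge2m+1$ (Theorem 4.8). *Exact* means that $T$ has no extraneous eigenvalues near the cluster considered.

| Linearization | Data | Lower bound | Upper bound |
|---|---|---|---|
| Lipschitz | real | $4/3$ | $2m$ |
| analytic | complex | $\max(2,m-1)$ | $2m$ |
| analytic and exact | real | $2m$ | $2m$ |

The main tool is Theorem 3.1, which shows that the determinant found in [5, 14] is a feature of every analytic linearization. Its proof borrows the correspondence between matrix factorizations and Cohen–Macaulay modules [2]. The upper bound uses multiplication matrices, and is a local version of the computation in [5, Section 6].

Some regularity assumption is necessary, since the diagonal matrix of the exact eigenvalues is perfectly conditioned. Our bounds do not cover data-dependent scalings that fail to be Lipschitz, and they say nothing about subsequent refinement by Newton's method.

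Section 2 fixes the setting. Section 3 proves the dichotomy, and Section 4 derives the loss exponents. Section 5 gives two illustrations, and Section 6 concludes.

*Notation.* Norms are Euclidean or spectral, and $^T$ is the transpose without conjugation. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants near the point under discussion. Constants may depend on this point and on $T$. *Generic* means outside a proper analytic subset. We use standard facts on analytic germs: unique factorization, the Nullstellensatz, and the extension theorems of Riemann and Hartogs [7].

## 2. Preliminaries

### 2.1. Families of equations

Let $F(a,w)=0$ be an analytic system with as many equations as unknowns $w$, and with data $a\in\mathbb C^s$. We work near a solution $y_*=(a_*,w_*)$. Let $Y$ be the set of solutions $y=(a,w)$ near $y_*$, and let $\pi(y)=a$. The quantity to be computed is an analytic function $\lambda$ on $Y$, and $\lambda_*=\lambda(y_*)$. We use three hypotheses.

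- **(H1)** The matrix $[\partial_aF,\ \partial_wF]$ has full row rank at $y_*$.
- **(H2)** The point $w_*$ is an isolated zero of $F(a_*,\cdot)$.
- **(H3)** The function $\lambda$ takes distinct values on the points of a generic fiber $\pi^{-1}(a)$.

By (H1), $Y$ is a manifold of dimension $s$. By (H2), the neighborhoods can be chosen so that $\pi$ is a finite branched covering with $\pi^{-1}(a_*)=\{y_*\}$. We denote the number of sheets by $D$, and put

$$
J_F=\partial_wF,\qquad \Delta=\det J_F,\qquad \mu=1+\|J_F^{-1}\|.
$$

If $J_F(y_*)$ has corank $k$, then a comparison of singular values gives

$$
\mu=O(|\Delta|^{-1}),\qquad |\Delta|^{-1}=O(\mu^k).
\tag{2.1}
$$

**Lemma 2.1.** *Assume (H1), and let $\xi$ be local coordinates on $Y$. Then $\Delta$ is $\det(\partial\pi/\partial\xi)$ times a nonvanishing analytic function, and $\mu\asymp1+\|(\partial\pi/\partial\xi)^{-1}\|$.*

*Proof.* Extend $\xi$ so that $(\xi,F)$ are coordinates on the ambient space, and let $\Xi=\partial(\xi,F)/\partial(a,w)$. The lower right block of $\Xi$ is $J_F$, and the upper left block of $\Xi^{-1}$ is $\partial\pi/\partial\xi$. Jacobi's identity gives $\Delta=\det\Xi\,\det(\partial\pi/\partial\xi)$. The Schur complement formula expresses the inverse of each of the two blocks as an affine function, with bounded coefficients, of the inverse of the other. ∎

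Let $\mathcal A$ and $\mathcal B$ be the rings of analytic germs at $a_*$ and on $Y$ at $y_*$, with maximal ideals $\mathfrak n$ and $\mathfrak m$. The map $\pi$ makes $\mathcal B$ an $\mathcal A$-module. For $g\in\mathcal B$ and generic $a$, define

$$
\operatorname{Res}(g)(a)=\sum_{y\in\pi^{-1}(a)}\frac{g(y)}{\Delta(y)}.
$$

We need two properties of this Grothendieck residue, valid under (H1) and (H2) [7, Chapter 5].

- **(R1)** $\operatorname{Res}(g)$ extends analytically to a neighborhood of $a_*$, jointly with any analytic parameters in $g$.
- **(R2)** The algebra $\mathcal B/\mathfrak n\mathcal B$ has dimension $D$, and $(g,h)\mapsto\operatorname{Res}(gh)(a_*)$ is a nondegenerate pairing on it.

### 2.2. The NEPv

For (1.1), the data $a$ are the entries of the complex symmetric matrices $A_i$ and $B_i$. We take $w=(v,\lambda)$ and

$$
F(a,w)=\begin{bmatrix}A(v)v-\lambda v\\ (1-v^Tv)/2\end{bmatrix}.
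$$

Let $J(v)$ be the Jacobian of $v\mapsto A(v)v$. Scaling invariance gives $J(v)v=\lambda v$ at an eigenpair. The eigenpair is *simple* if $\Delta\ne0$, or equivalently if $\lambda$ is a simple eigenvalue of $J(v)$ [13]. In that case, let $u$ be the left eigenvector of $J(v)$ with $u^Tv=1$. The derivative of $\lambda$ with respect to $A_0$ in the direction $E$ is then $u^TEv$ [13].

The derivative of the whole eigenpair is $-J_F^{-1}\partial_aF$. Hence the absolute eigenvalue and eigenvector condition numbers of [13] are both $O(\mu)$.

**Lemma 2.2.** *At every isolated eigenpair of (1.1), hypotheses (H1)–(H3) hold and $J_F$ has corank at most $2m$. Moreover, $\Delta=\pm\prod_j(\lambda_j-\lambda)$, where the $\lambda_j$ are the other $n-1$ eigenvalues of $J(v)$.*

*Proof.* The map $E\mapsto Ev$ from symmetric matrices to $\mathbb C^n$ is onto, and the normalization has nonzero gradient. This gives (H1), and (H2) is assumed.

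Choose $V\in\mathbb C^{n\times(n-1)}$ with $V^TV=I$ and $V^Tv=0$, and put $M=V^T(J(v)-\lambda I)V$. Writing $J_F$ in the basis $[v,V]$ shows that $\Delta=\pm\det M$ and that $J_F$ and $M$ have the same corank. This gives the formula for $\Delta$.

Every solution $x\in\ker(A(v)-\lambda I)$ of the $m+1$ equations $x^Tx=1$, $x^TB_ix=f_i(v)$ is an eigenvector. Since $v$ is isolated, this kernel has dimension at most $m+1$. Thus $V^T(A(v)-\lambda I)V$ has corank at most $m$. The matrix $J(v)-A(v)=\sum_iA_iv\,\nabla f_i(v)^T$ has rank at most $m$, so $M$ has corank at most $2m$.

Suppose that (H3) fails. Then, over some ball of data, two sheets $(v,\lambda)$ and $(\tilde v,\lambda)$ of simple eigenpairs have the same eigenvalue. The vectors $v$ and $\tilde v$ are linearly independent, because they are distinct, normalized and close. Differentiating $\lambda$ gives $u^TEv=\tilde u^TE\tilde v$ for all symmetric $E$. Take $E=xx^T$ and factor the resulting quadratic forms in $x$. This shows that $u$ is parallel to $\tilde v$ throughout the ball.

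Fix one of these problems and write $A(x)x=A_0x+N(x)$. For $x$ near $u$, the vector $g=-(J(v)-\lambda I)^Tx$ is small and satisfies $v^Tg=0$. Hence there is a small symmetric $E$ with $Ev=0$ and $Ex=g$. After $E$ is added to $A_0$, the pair $(v,\lambda)$ is still an eigenpair, and its left eigenvector is $x$. Therefore $x$ is parallel to the eigenvector on the second sheet, and

$$
N'(v)^Tx=(\lambda I-A_0-E)x=N(x).
$$

The outer terms agree for all $x$ near $u$, hence as rational functions of $x$. Differentiating at $v$ shows that $N'(v)$ is symmetric. Then $J(v)$ is symmetric and $u$ is parallel to $v$, a contradiction. ∎

### 2.3. Linearizations

We use the word linearization in a wide sense. It includes matrices, pencils, matrix polynomials and eigenvalue-nonlinear problems.

**Definition 2.3.** A *linearization at $y_*$* is a square matrix function $T(a,z)$ of any fixed size $N$, analytic for $z$ in a disc around $\lambda_*$, such that $T(\pi(y),\lambda(y))$ is singular for all $y\in Y$ near $y_*$. It is

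- *Lipschitz* if $\sup_z\|T(a,z)-T(a_*,z)\|=O(\|a-a_*\|)$, in which case it need only be given for real data and real solutions;
- *analytic* if it is analytic in $(a,z)$ and $\det T\not\equiv0$;
- *exact* if it is analytic and, near $(a_*,\lambda_*)$, it is singular only at the points $(\pi(y),\lambda(y))$ with $y\in Y$.

Eigenvalues of $T$ that do not come from the local solution set $Y$ are called *extraneous*.

**Definition 2.4.** If $\lambda(y)$ is a simple pole of $T(\pi(y),\cdot)^{-1}$, let $R(y)$ be its residue and put $\kappa_T(y)=\|R(y)\|$. Otherwise put $\kappa_T(y)=\infty$. The *loss exponent* $\tau_{\mathbb C}(T)$ is the infimum of the $\tau\geq0$ such that $\kappa_T=O(\mu^\tau)$ almost everywhere on $Y$ near $y_*$. If $F$, $\lambda$ and $y_*$ are real, $\tau_{\mathbb R}(T)$ is defined in the same way on the manifold of real points of $Y$.

For a simple eigenvalue of $T$ with left and right eigenvectors $x_L$ and $x_R$, we have $\kappa_T=\|x_L\|\|x_R\|/|x_L^T\,\partial_zT\,x_R|$. This is the usual absolute condition number [14, 15]. The residue extends it to semisimple eigenvalues.

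We write $T[z,z']$ for the divided difference in the last argument, with $T[z,z]=\partial_zT$. Fix $a$, and let $z$ be a simple pole of $T^{-1}$ with residue $R$. Expanding $T^{-1}T=TT^{-1}=I$ at $z$ gives $RT(z)=T(z)R=0$. It also gives $R\,\partial_zT(z)\,k=k$ for $k\in\ker T(z)$. Consequently, for $k\in\ker T(z')$,

$$
R\,T[z,z']\,k=\begin{cases}k,&z'=z,\\0,&z'\ne z.\end{cases}
\tag{2.2}
$$

**Lemma 2.5.** *Assume (H1) and (H2), and let $T$ be analytic. Then either $\kappa_T=\infty$ at generic points of $Y$, or $R$ agrees at generic points with a meromorphic function on $Y$.*

*Proof.* The map $\pi$ is open, so $\det T(\pi(y),\lambda(y)+\zeta)=\zeta^re(y,\zeta)$ for some $r\ge1$ and some analytic $e$ with $e(\cdot,0)\not\equiv0$. By Cramer's rule, where $e(y,0)\neq0$ each Laurent coefficient of $T^{-1}$ at $\lambda(y)$ is an analytic function divided by a power of $e(y,0)$. Either the coefficients of order below $-1$ all vanish identically, or one of them is generically nonzero. ∎

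## 3. Conditioning of analytic linearizations

We first show that no analytic linearization can do uniformly better than $1/|\Delta|$.

**Theorem 3.1.** *Assume (H1)–(H3), and let $T$ be an analytic linearization. Exactly one of the following holds.*

1. *The function $|\Delta|\,\kappa_T$ is essentially unbounded in every neighborhood of $y_*$.*
2. *The function $\rho=\Delta R$ extends analytically to $y_*$, and $\rho(y_*)\ne0$. In particular, $\kappa_T\asymp1/|\Delta|$ at generic points.*

*Proof.* Suppose that the first alternative fails. By Lemma 2.5, $\rho$ is meromorphic and bounded, hence analytic. We must show that $\rho(y_*)\neq0$.

Consider the module of analytic eigenvectors,

$$
K=\{k\in\mathcal B^N:\ T(\pi(y),\lambda(y))\,k(y)=0\}.
$$

It contains the columns of $\rho$, so $K\neq0$. Let $\mathcal C$ be the ring of analytic germs in $(a,z)$ at $(a_*,\lambda_*)$. Define $\mathcal A$-linear maps $\Phi:\mathcal B^N\to\mathcal C^N$ and $\Psi:\mathcal C^N\to K$ by

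$$
\Phi(k)(a,z)=\sum_{y\in\pi^{-1}(a)}\frac{T[z,\lambda(y)]\,k(y)}{\Delta(y)},\qquad
\Psi(\varphi)(y)=\rho(y)\,\varphi(\pi(y),\lambda(y)).
$$

The function $\Phi(k)$ is analytic by (R1).

Let $k\in K$, and let $y'$ lie in a generic fiber. By (H3) and (2.2),

$$
\Psi\Phi(k)(y')=\sum_{y\in\pi^{-1}(\pi(y'))}\frac{\Delta(y')}{\Delta(y)}\,R(y')\,T[\lambda(y'),\lambda(y)]\,k(y)=k(y').
$$

Thus $\Psi\Phi$ is the identity on $K$, and $K$ is isomorphic to a direct summand of the $\mathcal A$-module $\mathcal C^N$.

The $s$ components of $a-a_*$ form a regular sequence on $\mathcal C^N$, and therefore on $K$. So $K$ is a finitely generated module of depth $s$ over the regular local ring $\mathcal B$, which has dimension $s$. Such a module is free, by the Auslander–Buchsbaum formula [3, Theorem 19.9]. Let $k$ be an element of a $\mathcal B$-basis of $K$.

The local algebra $\mathcal B/\mathfrak n\mathcal B$ is nonzero and finite-dimensional. Hence there is an $h\in\mathcal B$ with

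$$
h\notin\mathfrak n\mathcal B,\qquad \mathfrak m h\subset\mathfrak n\mathcal B.
$$

Suppose that $\rho(y_*)=0$. Then $K=\Psi(\mathcal C^N)\subset\mathfrak m\mathcal B^N$, so $hk\in\mathfrak n\mathcal B^N$. By $\mathcal A$-linearity, $\Phi(hk)\in\mathfrak n\mathcal C^N$, and therefore $hk=\Psi\Phi(hk)\in\mathfrak nK$. Since $k$ is a basis element, this forces $h\in\mathfrak n\mathcal B$, a contradiction. ∎

The second alternative can always be attained.

**Theorem 3.2.** *Assume (H1)–(H3). There is an exact linearization $T(a,z)=zI-L(a)$ of size $D$ with $\kappa_T\asymp1/|\Delta|$ at generic points.*

*Proof.* Let the entries of $g\in\mathcal B^D$ represent a basis of $\mathcal B/\mathfrak n\mathcal B$. By (R1) and (R2), the matrix $G=\operatorname{Res}(gg^T)$ is analytic and invertible near $a_*$. Put $\hat g=G^{-1}g$ and $L=\operatorname{Res}(\lambda\, g\hat g^T)$.

Over a generic $a$, the $D$ rank-one matrices $g(y)\hat g(y)^T/\Delta(y)$ have size $D$ and sum to the identity. They are therefore complementary projectors. By (H3), they are the spectral projectors of $L(a)$ for the eigenvalues $\lambda(y)$. By continuity, $L(a)$ has precisely the eigenvalues $\lambda(y)$, $y\in\pi^{-1}(a)$, for every $a$. Finally, $\Delta R=g\hat g^T$ is bounded, so Theorem 3.1 applies. ∎

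**Remark 3.3 (Spectral gaps).** When $J(v)$ is symmetric, the eigenvector condition number of the NEPv is proportional to the reciprocal of the smallest gap $|\lambda_j-\lambda|$ [13]. By Lemma 2.2, the second alternative in Theorem 3.1 charges instead the *product* of all reciprocal gaps.

**Remark 3.4 (Rational constructions).** Theorem 3.1 also holds if $T$ is an analytic matrix divided by an analytic function of $a$, provided that $\kappa_T$ is replaced by $\omega\kappa_T$, where $\omega(a)=\sup_z\|T(a,z)\|$. This product is unchanged when $T$ is multiplied by a function of $a$. So we may take $T$ analytic, with coprime Taylor coefficients in $z$, and then $\omega$ vanishes only in codimension at least two. If $\omega|\Delta|\kappa_T$ is bounded, then $\rho$ is analytic outside that set, hence everywhere, and the proof above applies. Moreover $\omega(a_*)\neq0$, since otherwise $K=\Psi\Phi(K)\subset\mathfrak nK$, contrary to Nakayama's lemma.

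## 4. Loss exponents

### 4.1. Quadratic slices

From now on $F$, $\lambda$ and $y_*$ are real, and (H1) holds. The lower bounds come from points at which several square-root branchings meet.

**Definition 4.1.** A *quadratic slice of dimension $d$* at $y_*$ is a subfamily $a=\iota(b)$, $b\in\mathbb C^d$, with the following properties. The map $\iota$ is analytic and real, and $\iota(0)=a_*$. The restricted system $F(\iota(b),w)=0$ satisfies (H1). Its solution manifold has analytic coordinates $x\in\mathbb C^d$, centered at $y_*$ and real on real points, in which

$$
b_j=x_j^2+O(\|x\|^3),\qquad \lambda=\lambda_*+\sum_{j=1}^dc_jx_j+O(\|x\|^2),\qquad c_j\ne0 .
$$

The slice is *split* if $b_j=x_j^2$ exactly.

For nonempty $S\subset\{1,\dots,d\}$, put $\ell_S(x)=\sum_{j\in S}c_jx_j$. No two of these real linear forms are proportional. Under (H2), we also define the analytic functions

$$
\chi(a,z)=\prod_{y\in\pi^{-1}(a)}(z-\lambda(y)),\qquad P(y)=\partial_z\chi(\pi(y),\lambda(y)),
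$$

where the points of a fiber are counted with multiplicity. Note that $P$ vanishes wherever $\Delta$ does.

**Lemma 4.2.** *If there is a quadratic slice, then (H2) and (H3) hold for both the full and the restricted system. On the slice, the lowest-order homogeneous parts of $\Delta$ and $P$ are nonzero multiples of $\prod_jx_j$ and $\prod_S\ell_S$, respectively. If $x\to0$ with $\min_j|x_j|\asymp\|x\|$, then $\mu\asymp\|x\|^{-1}$. On a split slice, $\mu\asymp1/\min_j|x_j|$.*

*Proof.* We have $\|b\|\asymp\|x\|^2$, which gives (H2). The claims on $\Delta$ and $\mu$ follow from Lemma 2.1, applied to the restricted system, since $\partial b/\partial x=2\operatorname{diag}(x)+O(\|x\|^2)$.

Fix $\xi$ with no zero entry. The maps $\xi'\mapsto b(\sigma\xi')/\sigma^2$ converge to coordinatewise squaring as $\sigma\to0$. By the implicit function theorem, the fiber through $\sigma\xi$ consists of the points $\sigma\varepsilon\xi+O(\sigma^2)$, where $\varepsilon\in\{\pm1\}^d$ acts entrywise. Hence

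$$
P(\sigma\xi)=\sigma^{2^d-1}\Big(\prod_S2\ell_S(\xi)+O(\sigma)\Big).
$$

In particular $P\not\equiv0$, which is (H3). ∎

### 4.2. Lipschitz linearizations

The next estimate is pointwise, and it uses neither (H2) nor (H3).

**Lemma 4.3.** *Let $T$ be Lipschitz, and put $\delta=\|\pi(y)-a_*\|$ and $\eta=|\lambda(y)-\lambda_*|$. For $y$ near $y_*$ with $\eta\neq0$,*

$$
1/\kappa_T(y)=O\big(\eta+\delta+\delta^2/\eta^2\big).
$$

*Proof.* We may assume that $\lambda_*=0$ and $\kappa_T(y)<\infty$. The Smith form over the ring of analytic germs in $z$ gives

$$
T(a_*,z)=U_1(z)\Lambda(z)U_2(z),\qquad \Lambda(z)=\operatorname{diag}\big(I,\ zI,\ z^2\Lambda_2(z)\big).
$$

Here $U_1$, $U_2$ and $\Lambda_2$ are analytic, $U_1$ and $U_2$ are invertible, and some blocks may be empty. Replacing $T$ by $U_1^{-1}TU_2^{-1}$ changes $\|R\|$ by a bounded factor. Then $T=\Lambda+\Theta$, where $\Theta$ is $O(\delta)$. By Cauchy's estimate, so is $\partial_z\Theta$.

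Let $R_{\rm row}$ and $R_{\rm col}$ be the second block row and the second block column of $R$. The equations $TR=RT=0$ at $z=\lambda(y)$ show that both have norm $O(\delta\|R\|/\eta)$. Also $\partial_zT=\operatorname{diag}(0,I,0)+O(\eta+\delta)$. By (2.2),

$$
R=R\,\partial_zT\,R=R_{\rm col}R_{\rm row}+O\big((\eta+\delta)\|R\|^2\big).
$$

Take norms and divide by $\|R\|^2$. ∎

**Theorem 4.4.** *If there is a quadratic slice of dimension $d\ge2$, then $\tau_{\mathbb R}(T)\ge4/3$ for every Lipschitz linearization $T$.*

*Proof.* Choose a real $\xi$ with no zero entry and $\sum_jc_j\xi_j=0$. At $x=\sigma\xi+\sigma^{4/3}e_1$, with $\sigma>0$ small, we have

$$
\delta=O(\sigma^2),\qquad\eta\asymp\sigma^{4/3},\qquad\mu\asymp\sigma^{-1}.
$$

These relations persist on a real neighborhood in $Y$ of each such point. There Lemma 4.3 gives $1/\kappa_T=O(\mu^{-4/3})$. ∎

### 4.3. Exact linearizations

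Theorem 3.1 concerns complex points. For exact linearizations, both of its alternatives can be seen on real data.

**Theorem 4.5.** *If there is a quadratic slice of dimension $d$, then $\tau_{\mathbb R}(T)\ge d$ for every exact linearization $T$. If moreover $\tau_{\mathbb R}(T)<\infty$, then $T(a_*,\cdot)^{-1}$ has a pole of order at least $d+1$ at $\lambda_*$.*

*Proof.* Assume that $\kappa_T=O(\mu^\tau)$ at almost all real points. Almost all real points are generic, so by Lemma 2.5 the poles of $T^{-1}$ are generically simple.

Fix a small circle around $\lambda_*$. By exactness, $T(a,\cdot)$ is invertible on it for $a$ near $a_*$. For generic $a$, the function $\chi T^{-1}$ has no poles inside the circle. Its Cauchy integral therefore extends it to a function $H$ that is analytic in $(a,z)$. Wherever $P(y)\neq0$, we obtain

$$
R(y)=H(\pi(y),\lambda(y))/P(y).
$$

By continuity, the bound $\kappa_T=O(\mu^\tau)$ holds at *all* real points with $P\ne0$. We now restrict everything to the slice.

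The germ $\Delta$ has no repeated factor, since its lowest-order part has none. As $P$ vanishes on the zeros of $\Delta$, we have $P=\Delta G$ with $G$ analytic and real. The lowest-order part of $G$ is a nonzero multiple of $\prod_{|S|\ge2}\ell_S$. We claim that $\rho=\Delta R=H/G$ is analytic.

If not, some entry of $\rho$ equals $g/h$, where $g$ and $h$ are coprime, $h$ divides $G$, and $h(0)=0$. The lowest-order part of $h$ is then divisible by some $\ell_S$ with $|S|\geq2$. Choose a real $\xi^0$ with $\xi^0_1=1$ at which $\ell_S$ vanishes and all the other forms do not. In particular, $\xi^0$ has no zero entry.

Substitute $x=\sigma\xi$ with $\xi_1=1$, and divide each of $G$, $h$ and $G/h$ by the highest possible power of $\sigma$. Near $(\sigma,\xi)=(0,\xi^0)$, the function obtained from $G$ is real and has nonzero $\xi$-gradient. Its zero set $\Sigma$ is therefore the graph of an analytic function with real Taylor coefficients. The function obtained from $G/h$ does not vanish at $(0,\xi^0)$, because $\ell_S$ occurs only once in $G$. Hence $h$ vanishes on $\Sigma$.

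The common zeros of $g$ and $h$ have codimension at least two. So $g$ does not vanish identically on $\Sigma$, nor on any open set of its real points. We obtain real points $x^0$, arbitrarily close to $0$, with

$$
h(x^0)=0,\qquad g(x^0)\neq0,\qquad\Delta(x^0)\ne0.
$$

As a real $x$ with $P(x)\ne0$ tends to $x^0$, $\kappa_T$ tends to infinity while $\mu$ stays bounded. This contradiction proves the claim.

Theorem 3.1, applied to the restricted system, now gives $\rho(y_*)\ne0$. Take a real ray $x=\sigma\xi$ on which no $\ell_S$ vanishes. Along it, $\kappa_T\asymp\sigma^{-d}\asymp\mu^d$. Thus $\tau\ge d$.

For the last statement, let $a=\iota(b(\sigma\xi))$ and integrate over the fixed circle:

$$
\frac1{2\pi i}\oint(z-\lambda_*)^d\,T(a,z)^{-1}dz=\sum_{y\in\pi^{-1}(a)}\frac{(\lambda(y)-\lambda_*)^d\rho(y)}{\Delta(y)} .
$$

As $\sigma\to0$, the right side tends to a nonzero multiple of

$$
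\rho(y_*)\sum_{\varepsilon\in\{\pm1\}^d}\frac{(\sum_jc_j\varepsilon_j\xi_j)^d}{\prod_j\varepsilon_j\xi_j}=2^d\,d!\,c_1\cdots c_d\,\rho(y_*)\ne0 .
$$

The left side tends to the coefficient of $(z-\lambda_*)^{-d-1}$ in $T(a_*,z)^{-1}$. ∎

**Remark 4.6 (Finite perturbations).** The pole of order at least $d+1$ means that a perturbation of $T(a_*,\cdot)$ of norm $\epsilon$ can move the eigenvalue by a constant times $\epsilon^{1/(d+1)}$. A perturbation of the data of norm $\epsilon$ moves it by only $O(\epsilon^{1/2})$. Indeed, by (H1) for the slice, $(0,w)$ lies within $O(\|F(a_*,w)\|)$ of its solution manifold. On that manifold $\|b\|\asymp\|x\|^2$, so $\|w-w_*\|^2=O(\|F(a_*,w)\|)$.

### 4.4. Extraneous eigenvalues

We now allow arbitrary extraneous eigenvalues. We even allow $\det T(a,\cdot)$ to vanish identically for special data.

**Theorem 4.7.** *Suppose that there is a quadratic slice of dimension $d\ge2$. Then every analytic linearization $T$ satisfies $\tau_{\mathbb C}(T)\ge2$. If the slice is split, then also $\tau_{\mathbb C}(T)\ge d/2$.*

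*Proof.* Assume that $\kappa_T=O(\mu^\tau)$ almost everywhere. By Lemma 2.5 and Riemann's theorem, $R$ extends analytically to $\{\Delta\ne0\}$, where $\|R\|=O(\mu^\tau)$.

Suppose that $\tau<2$. By (2.1), $\|\Delta^2R\|=O(|\Delta|^{2-\tau})$. So $\Delta^2R$ is analytic and vanishes wherever $\Delta$ does. The germ $\Delta$ has no repeated factor on $Y$, because its restriction to the slice has none. Hence $\Delta R$ is analytic, and Theorem 3.1 gives $\|R\|\asymp1/|\Delta|$. Along a ray in the slice with no zero coordinate, $1/|\Delta|\asymp\mu^d$. Thus $\tau\ge d\geq2$, a contradiction.

Now let the slice be split. At generic points, (2.2) shows that $R\,\partial_zT$ is a nonzero projector. It also shows that

$$
R(y)\,T[\lambda(y),\lambda(y')]\,R(y')=0
$$

for distinct points $y,y'$ of one fiber. By continuity, both statements hold wherever $\Delta\ne0$, and the rank $r\ge1$ of the projector is constant.

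For small $x,x'\in\mathbb C^d$ with no zero entry, define

$$
\Gamma(x,x')=\operatorname{tr}\big(R(x)\,W\,R(x')\,W\big),\qquad W=T[\lambda(x),\lambda(x')],
$$

where $T$ is evaluated at the data $\iota(b(x))$. The fiber through $x$ is $\{\varepsilon x:\varepsilon\in\{\pm1\}^d\}$. Hence $\Gamma(x,x)=r$, and $\Gamma(x,\varepsilon x)=0$ for all other sign vectors.

The function $\Gamma$ is analytic on a product of punctured discs, so it has a Laurent expansion $\sum\Gamma_{\gamma,\gamma'}\,x^\gamma x'^{\gamma'}$. By Lemma 4.2,

$$
|\Gamma(x,x')|=O\big((\min_j|x_j|)^{-\tau}(\min_j|x_j'|)^{-\tau}\big).
$$

Let $\gamma^-$ be the sum of the absolute values of the negative entries of $\gamma$. Apply Cauchy's estimate on a torus with $|x_j|=\sigma$ whenever $\gamma_j<0$, and with all other radii fixed. This gives $\Gamma_{\gamma,\gamma'}=O(\sigma^{\gamma^--\tau})$ as $\sigma\to0$. The same argument applies to $\gamma'$. Therefore

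$$
\Gamma_{\gamma,\gamma'}\ne0\quad\Longrightarrow\quad\gamma^-\le\tau\ \text{ and }\ \gamma'^-\le\tau .
\tag{4.1}
$$

On the other hand,

$$
r=\sum_\varepsilon\varepsilon_1\cdots\varepsilon_d\,\Gamma(x,\varepsilon x)=2^d\sum_{\gamma}\ \sum_{\text{all }\gamma'_j\text{ odd}}\Gamma_{\gamma,\gamma'}\,x^{\gamma+\gamma'} .
$$

The constant term on the right is nonzero. So $\Gamma_{-\gamma',\gamma'}\neq0$ for some $\gamma'$ whose entries are all odd. By (4.1), $d\le\sum_j|\gamma'_j|=(-\gamma')^-+\gamma'^-\le2\tau$. ∎

### 4.5. The exponents of the NEPv

It remains to find quadratic slices in the symmetric class (1.1). Each nonlinear term turns out to support two square-root branchings.

**Theorem 4.8.** *Let $m\ge1$ and $n\ge2m+1$.*

1. *There is a real problem (1.1) with a real isolated eigenpair at which*
   - *$\tau_{\mathbb R}(T)\ge4/3$ for every Lipschitz linearization,*
   - *$\tau_{\mathbb C}(T)\ge2$ for every analytic linearization,*
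   - *$\tau_{\mathbb R}(T)\ge2m$ for every exact linearization.*
2. *If $m\ge2$, there is a real problem (1.1) with a real isolated eigenpair at which $\tau_{\mathbb C}(T)\ge m-1$ for every analytic linearization.*
3. *At every isolated eigenpair of every problem (1.1), some exact linearization has $\tau_{\mathbb C}(T)\le2m$. It also has $\tau_{\mathbb R}(T)\le2m$ if the problem and the eigenpair are real.*

*Proof.* Part 3 follows from Lemma 2.2, Theorem 3.2 and (2.1).

For part 1, we construct a quadratic slice of dimension $2m$ and apply Theorems 4.4, 4.5 and 4.7. Let $n=2m+1$, write $v=(v_0,p,q)$ with $p,q\in\mathbb C^m$, and define the matrices by their quadratic forms:

$$
\begin{aligned}
v^TA_0v&=v^Tv+\textstyle\sum_i\big(p_i^2+2\alpha_iv_0p_i-2\beta_iv_0q_i\big),\\
v^TA_iv&=v^Tv-2v_0p_i+q_i^2,\\
v^TB_iv&=v_0p_i+p_i^2+q_i^2 .
\end{aligned}
\tag{4.2}
$$

The parameters are $\alpha,\beta\in\mathbb C^m$. The base point is $\alpha=\beta=0$, $v=(1,0,0)$, $\lambda=1$.

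Rescale eigenvectors to $v_0=1$, which is an analytic change of coordinates. Put $t_i=f_i(v)$ and $\lambda=1+\theta+\sum_it_i$. The rows $p_i$, $q_i$ and $v_0$ of $A(v)v=\lambda v$ read

$$
\alpha_i=t_i-(1-\theta)p_i,\qquad
\beta_i=(t_i-\theta)q_i,\qquad
\theta=\sum_i(\alpha_ip_i-\beta_iq_i-t_ip_i).
$$

At the base point, the derivative of these equations with respect to $(\alpha,\beta,\lambda)$ is invertible. Hence (H1) holds, and $(p,q)$ are coordinates on the solution manifold.

Substituting the first two equations into the third gives

$$
\theta\,(1-p^Tp-q^Tq)=-\sum_i(p_i^2+t_iq_i^2).
$$

Write $O_k$ for terms of order at least $k$ in $(p,q)$. Then $\theta=O_2$ and $t_i=p_i+p_i^2+q_i^2+O_3$, so

$$
\alpha_i=p_i^2+q_i^2+O_3,\qquad\beta_i=p_iq_i+O_3,\qquad\lambda=1+\sum_ip_i+O_2 .
$$

Definition 4.1 is therefore satisfied, with $c_j=1/2$, by

$$
x_{2i-1}=p_i+q_i,\quad x_{2i}=p_i-q_i,\qquad b_{2i-1}=\alpha_i+2\beta_i,\quad b_{2i}=\alpha_i-2\beta_i .
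\tag{4.3}
$$

For part 2, we use the last nonlinear term to cancel $\theta$. Let $n=2m-1$ and $p,q,\alpha,\beta\in\mathbb C^{m-1}$, and put $\nu=1+\sum_i\alpha_i$. Keep $A_i$ and $B_i$ from (4.2) for $i<m$. With sums over $i<m$, set

$$
\begin{aligned}
v^TA_0v&=v^Tv+\nu^{-1}\textstyle\sum_i\big(p_i^2+2\alpha_iv_0p_i-\alpha_iq_i^2-2\beta_iv_0q_i\big),\\
v^TA_mv&=v_0^2,\qquad v^TB_mv=\textstyle\sum_i\big(p_i^2+\beta_iv_0q_i\big).
\end{aligned}
$$

The base point is as before. For the same reason as before, (H1) holds and the solution manifold is a graph over $(p,q)$.

To identify this graph, let $v=(1,p,q)$, $\alpha_i=p_i^2+q_i^2$ and $\beta_i=p_iq_i$. Then

$$
v^Tv=\nu,\qquad t_i=\frac{p_i+\alpha_i}{\nu}\quad(i<m),\qquad t_m=\frac1\nu\sum_i(p_i^2+\beta_iq_i).
$$

With $\lambda=1+\sum_{i<m}t_i$, the rows $p_i$, $q_i$ and $v_0$ of $A(v)v-\lambda v$ are

$$
\frac{p_i+\alpha_i}{\nu}-t_i,\qquad t_iq_i-\frac{\alpha_iq_i+\beta_i}{\nu},\qquad
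t_m+\sum_i\Big(\frac{\alpha_ip_i-\beta_iq_i}{\nu}-t_ip_i\Big).
$$

All three vanish. Hence (4.3) gives a split slice of dimension $2m-2$, and Theorem 4.7 applies.

For larger $n$, extend $A_0$ by the block $2I$. Extend each $A_i$ taken from (4.2), $i\ge1$, by $I$, and all other matrices by zero. The new components of $v$ then vanish near the base point, and nothing else changes. ∎

Only $A_0$ varies in (4.2). Part 1 therefore holds even for linearizations designed for fixed $A_1,\dots,A_m$ and $B_1,\dots,B_m$.

## 5. Illustrations

### 5.1. A Gross–Pitaevskii ground state

Our loss exponents compare $\kappa_T$ with the condition number of the whole eigenpair. Measured against the eigenvalue condition number alone, a loss already occurs for the two-site Gross–Pitaevskii problem

$$
A(v)=\begin{bmatrix}0&-\delta\\-\delta&1\end{bmatrix}+\frac{1}{v^Tv}\begin{bmatrix}v_1^2&0\\0&v_2^2\end{bmatrix},\qquad \delta>0 .
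$$

It has the form (1.1) with $m=1$, because the two quotients sum to one. For $v=(\cos\phi,\sin\phi)$, the energy is $\tfrac12+\sin^4\phi-\delta\sin2\phi$. For small $\delta$, its minimizer has a small angle $\phi>0$ and satisfies

$$
\delta=\frac{2\sin^3\phi\cos\phi}{\cos2\phi}\sim2\phi^3,\qquad\lambda=1-\phi^2+O(\phi^4).
$$

With $V=(-\sin\phi,\cos\phi)^T$, we find $V^T(J(v)-\lambda I)V\sim6\phi^2$ and $v^TJ(v)V\sim-2\phi$. The absolute eigenvalue condition number of [13], with a unit weight on $A_0$ only, is therefore $\|u\|\sim1/(3\phi)$.

Lemma 4.3 gives $1/\kappa_T=O(\phi^2)$ for every Lipschitz linearization at the limiting eigenpair with $\delta=0$. So, up to a constant factor, each of them at least squares the condition number of this ground state eigenvalue as $\delta\to0$.

### 5.2. Polynomial systems

Consider $d\ge2$ quadratic equations in $w\in\mathbb C^d$, with all coefficients as data and with hidden variable $\lambda=w_1$. Let $Q$ be a real orthogonal matrix with no zero in its first column. The systems

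$$
(Qw)_j^2=b_j,\qquad j=1,\dots,d,
$$

form a split slice at $b=0$, $w=0$, with $x=Qw$ and $c_j=Q_{j1}$. At this point, every Lipschitz linearization has $\tau_{\mathbb R}\ge4/3$, and every analytic one has $\tau_{\mathbb C}\ge\max(2,d/2)$.

Now take any analytic matrix whose eigenvalues are precisely the first coordinates of the roots. It is exact, so $\tau_{\mathbb R}\ge d$. The value $d$ is attained by Theorem 3.2. Thus the exponent $d$ found in [5, 14] for particular methods cannot be lowered by any other exact analytic construction.

## 6. Conclusions and outlook

No linearization that depends on the data in a Lipschitz way preserves the conditioning of the class (1.1). For analytic linearizations, the obstruction is the Jacobian determinant. Among exact ones, multiplication matrices are locally optimal, and the worst-case loss exponent is $2m$ when $n\geq2m+1$.

When extraneous eigenvalues are allowed, we have not determined the optimal exponent for $m\geq2$ over complex data, or for any $m$ over real data. Table 1 gives the ranges that remain. In particular, we do not know whether the exponent must grow with $m$ on real data.

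The lower bounds arise near points where several branchings meet, so they do not predict poor accuracy for typical problems. They do show that a uniformly stable solver cannot rest solely on a Lipschitz conversion followed by a normwise backward stable eigensolver. It needs a further ingredient, such as adaptive rescaling, or refinement monitored by the backward errors of [13].
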